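# A Sharp Channel Threshold for Approximation by Multichannel Deep Convolutional Neural Networks with Downsampling

Claude

*Autonomous unpublished manuscript*

Downsampling lets a convolutional network read an input of side length $N$ with only $O(\ln N)$ layers. This paper determines how many channels a ReLU network needs in order to exploit this. For inputs with $C$ channels, the answer is exactly $C+1$, for convolutions of every order and for arbitrary downsampling sets. An explicit function is approximated with $C+1$ channels and $O(\ln N)$ parameters, whereas networks with $C$ channels and polynomially bounded weights need depth $N^{1/4-o(1)}$ even to bring the mean error below $0.4$. Conversely, a network with any number of channels can be approximated by one with $C+1$ channels, whose depth is polynomial in the original depth, the original channel number, and $\ln N$. Thus the first spare channel gives an exponential gain, and all further channels together give at most a polynomial one.

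## 1. Introduction

Deep convolutional neural networks (DCNNs) are among the main tools of deep learning [1]. Much of their approximation theory concerns networks with a single channel. Zhou proved that these are universal [2] and that, with downsampling, they reproduce fully connected neural networks (FNNs) using a comparable number of parameters [3]. Networks used in practice, however, have many channels.

Liu and Hou [4] therefore studied multichannel DCNNs (MDCNNs) with general downsampling sets. They approximated ridge functions with three channels and Sobolev functions with four, and argued that MDCNNs are more efficient than DCNNs and FNNs. They also asked what happens for convolutions of higher order. We work with their model, extended to every order.

Write $[u:v]$ for the set of integers from $u$ to $v$, and let $[v]=[1:v]$ and $\sigma(u)=\max\{0,u\}$. Fix an order $m\ge1$, a filter size $K+1\ge3$, and a number $C\ge1$ of input channels. A *box* is a product of $m$ finite integer intervals, and its elements are *positions*. An array with $k$ channels is a map from a box to $\mathbb R^k$, extended by zero. A *unit* is a position together with a channel.

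**Definition 1** (multichannel convolution). A filter is a family $W=(W_n)_{n\in[0:K]^m}$ of real $k'\times k$ matrices. For an array $h$ with $k$ channels on a box $\Gamma$, set
$$(W*h)(i)=\sum_n W_n\,h(i-n),\qquad i\in\Gamma+[0:K]^m. \tag{1}$$

**Definition 2** (downsampling). A downsampling operator keeps the positions in a product $S_1\times\cdots\times S_m$ of arbitrary nonempty index sets and renumbers them consecutively along each axis.

**Definition 3** (MDCNNs with downsampling). Let $N\ge2$ and $d=CN^m$. An input $x\in\Omega=[-1,1]^d$ is an array with $C$ channels on $[N]^m$. An MDCNN of depth $L$ is given by $h^{(0)}=x$ and
$$y^{(l)}=W^{(l)}*h^{(l-1)}-B^{(l)},\qquad h^{(l)}=D_l\,\sigma\big(y^{(l)}\big),\qquad l\in[L], \tag{2}$$
where $B^{(l)}$ is a bias array and $D_l$ is a downsampling operator. Its output is
$$F(x)=c_0+\big\langle c,h^{(L)}(x)\big\rangle. \tag{3}$$
For $R\ge2$, let $\mathscr M(k,L,R)$ be the set of outputs of MDCNNs with depth at most $L$, at most $k$ channels in each hidden layer, and all entries of the filters and of $c$ in $[-R,R]$.

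**Remark 4.** For $m=1$ this is the architecture of [4], and for $m=C=k=1$ it contains those of [2, 3]. It allows strides, cropping, and growing widths. The biases may be unbounded and may depend on the position. The downsampling sets may be tailored to the target function. Color images correspond to $m=2$ and $C=3$.

The comparisons in [4] are between upper bounds, so they leave open whether channels bring a real advantage. Such an advantage cannot come from universality, since one channel is universal for scalar signals. Nor can it come from the receptive field, which does not depend on the number of channels. We settle the question as follows:

(i) We prove an exponential gap in depth between $C$ and $C+1$ channels. It holds at constant mean error for a checkerboard function, and at polynomially small uniform error for a convex sum of ridge functions.

(ii) We prove that $C+1$ channels simulate any number of channels in mean square at polynomial cost, so no second gap of this kind occurs in the mean.

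(iii) We derive the lower bounds from a structural result, Lemma 13, which applies to every function computed by a network of moderate depth without a spare channel.

Section 2 states the results and relates them to earlier work. Section 3 contains the proofs, and Section 4 lists the questions that remain.

## 2. Main Results

Throughout, $a$ denotes a small positive constant and $A$ a large one. Both depend only on $m,C,K$, and $A$ may change from line to line. The coordinates of $x$ are $x_\alpha$, $\alpha\in[d]$. The norms $\|\cdot\|_{L^p}$ refer to the uniform probability measure $\mu$ on $\Omega$, and $\|\cdot\|_\Omega$ is the uniform norm.

### 2.1. Exponential Gain from the First Spare Channel

Let $M$ be the least power of two with $M\ge d^3$. Define the checkerboard function
$$\chi(x)=\prod_{\alpha=1}^d s(x_\alpha),\qquad s(u)=(-1)^{\lfloor Mu\rfloor}.$$

**Theorem 5.**

*(i) For $0<\varepsilon\le1/2$, there is $F\in\mathscr M(C+1,A\ln(N/\varepsilon),4)$ with $\|F-\chi\|_{L^1}\le\varepsilon$. It has one scalar bias per channel and layer, downsamples only by cropping and by stride two, and has $O(\ln(N/\varepsilon))$ parameters.*

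*(ii) If*
$$L^4\ln^2(RN)\le aN, \tag{4}$$
*then every $F\in\mathscr M(C,L,R)$ satisfies $\|F-\chi\|_{L^1}\ge0.4$.*

**Remark 6.** With $R$ polynomial in $N$, networks with $C$ channels need depth of order at least $N^{1/4}/\sqrt{\ln N}$. Even with $R=\exp(N^{1/4})$, they need depth of order at least $N^{1/8}$. Also, a function that ignores one coordinate has $L^1$ distance at least $1$ from $\chi$, so a network without weight sharing needs at least $d$ weights. For scalar signals, two channels therefore use exponentially fewer parameters on $\chi$ than either single-channel DCNNs with such weights or FNNs.

The gap also occurs for a function that does not oscillate. Let
$$g(x)=\sum_{\alpha=1}^d|x_\alpha|^3,$$
which is convex and twice continuously differentiable.

**Theorem 7.**

*(i) For $0<\varepsilon\le1/2$, there is $F\in\mathscr M(C+1,A\ln(N/\varepsilon),2)$ with $\|F-g\|_\Omega\le\varepsilon$.*

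*(ii) If (4) holds, then every $F\in\mathscr M(C,L,R)$ satisfies $\|F-g\|_\Omega\ge d^{-10}$.*

### 2.2. Polynomial Gain from All Further Channels

**Theorem 8.** *Let $C'\ge C$, $G\in\mathscr M(C',L,R)$, and $0<\varepsilon\le1/2$. There is*
$$F\in\mathscr M\Big(C+1,\ \big(C'L\ln(RN/\varepsilon)\big)^{A},\ 2\Big)$$
*with $\|F-G\|_{L^2}\le\varepsilon$.*

The input size enters only through $\ln N$, so the simulation preserves polylogarithmic depth. Let $\mathscr A_k$ be the class of sequences of functions $(f_N)$ for which there are $b>0$ and networks
$$F_N\in\mathscr M\big(k,(\ln N)^b,\exp((\ln N)^b)\big)\qquad(N\text{ large})$$
with $\|F_N-f_N\|_{L^1}\to0$. Define $\mathscr A_*$ in the same way, but allow $(\ln N)^b$ channels. Theorems 5 and 8 immediately give the threshold.

**Corollary 9.** $\mathscr A_C\subsetneq\mathscr A_{C+1}=\mathscr A_{C+2}=\cdots=\mathscr A_*$.

### 2.3. Comparison and Discussion

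The constructions of [2–5] use between one and six channels and have depth at least of order $N/K$. Wang and Wu [6] obtained universality at depth $O(\ln N)$ by doubling the number of channels at each stride and using a wide last layer. Their depth lower bounds come from the receptive field and do not distinguish between channel numbers. Corollary 9 identifies the least channel number that retains the full power of polylogarithmic networks.

Li, Lin, and Shen [7] proved that, for periodic shift-invariant networks without downsampling, two channels give universality and one does not. Hwang and Kang [8] bounded the channel numbers needed for universality with zero padding. Those results concern density, whereas Theorem 5 applies to architectures that are known to be universal. The exponential lower bounds of Sharir and Shashua [9] concern arithmetic circuits rather than ReLU networks.

Vardi, Yehudai, and Shamir [10] showed that narrow FNNs simulate wide ones at polynomial cost. Theorem 8 uses their idea of storing a layer in the digits of one number. The additional requirements here are to work at all positions simultaneously, with shared filters and a single spare channel. Stier [11] converts shallow convolutional networks of stride one into deep ones with few channels. Theorem 8 allows arbitrary depth and downsampling.

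Several other ingredients have known origins. Hanin and Sellke [12] analyzed narrow FNNs through the convex set on which all units are active. Exponential decay of inverses of band matrices is classical [13], and so is counting the information that crosses a boundary [14]. Our constructions use Telgarsky's tent map [15], Yarotsky's multiplication network [16, 17], bit extraction [18], and Zhou's factorization of long filters [2, 3].

## 3. Proofs of Main Results

Without a spare channel, the product of the filters is a square matrix polynomial. If its determinant has no zero near the unit torus, then every inactive or deleted unit hides a localized change of the input. If the determinant has such a zero, then a slowly varying wave is invisible inside a large cube. The network must then summarize that cube without knowing the amplitude of the wave. Both alternatives force errors.

For the lower bounds, fix $F\in\mathscr M(C,L,R)$. We may assume that its depth is exactly $L$. By adding zero channels, we may also assume that every layer has exactly $C$ channels. Put
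$$\omega=RC(K+1)^m,\quad \kappa=RC(N+LK)^m\omega^L,\quad \eta=d^{-10},\quad \Lambda=L\ln(RN).$$
Each layer is $\omega$-Lipschitz in the maximum norm, and
$$\|c\|_1\,\omega^L\le\kappa,\qquad \ln(\kappa/\eta)\le A\Lambda. \tag{5}$$
We take $a\le10^{-3}$, so that (4) implies $1\le L\le d/1000$.

### 3.1. Auxiliary Lemmas

**Lemma 10.** *For a convex set $E\subset\Omega$, the set $E_\rho=\{x:x+[-\rho,\rho]^d\subset E\}$ is convex, and $\mu(E_\rho)\ge\mu(E)-d\rho$.*

*Proof.* For each coordinate vector $e_\alpha$ in turn, keep the points $x$ for which $x+[-\rho,\rho]e_\alpha$ lies in the current set. Each step preserves convexity and removes length at most $2\rho$ from every line parallel to $e_\alpha$. It therefore removes measure at most $\rho$. The final set is $E_\rho$. □

Let $P(z)=\sum_{n\in[0:D]^m}P_nz^n$ have real $C\times C$ coefficients, and let it act on arrays as in (1). Call $P$ *$\gamma$-singular* if $\det P(z)=0$ for some $z\in\mathbb C^m$ with $e^{-\gamma}\le|z_r|\le e^{\gamma}$ for all $r$.

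**Lemma 11.** *Let $0<\gamma\le1$, and suppose that $P$ is not $\gamma$-singular. For every $j\in[C]$, there is $v:\mathbb Z^m\to\mathbb R^C$ with $\|v\|_\infty=1$ such that $P*v$ vanishes except at the unit $(0,j)$, and*
$$|v(i)|_\infty\le(40m/\gamma)^{2CD+2m}\,e^{-\gamma|i|_\infty/2}. \tag{6}$$

*Proof.* Write $V(z)=P(z)^{-1}e_j=U(z)/p(z)$, where $p=\det P$. The polynomials $U$ and $p$ have degree at most $CD$ in each variable. Let $v(i)$ be the Laurent coefficients of $V$ around the unit torus. They are real, and $PV=e_j$ gives the assertion about $P*v$. Let $M_0$ be the maximum of $|V|_\infty$ on the torus.

Fix all variables but one on the unit circle, and regard $U,p,V$ as functions of the remaining variable. Let $|z|=e^{\pm\gamma/2}$, and let $w$ maximize $|U|_\infty$ on the unit circle. The maximum principle, applied to $U$ or its reversal, gives $|U(z)|_\infty\le2^{CD}|U(w)|_\infty$. Every root $\zeta$ of $p$ satisfies $|z-\zeta|\ge\gamma/6$, so
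$$\frac{|w-\zeta|}{|z-\zeta|}\le1+\frac{3}{\gamma/6}\le\frac{19}{\gamma}.$$
Hence $|V(z)|_\infty\le HM_0$, where $H=(40/\gamma)^{CD}$. Cauchy's estimate, with the contour moved in a coordinate where $|i_r|$ is largest, yields
$$|v(i)|_\infty\le HM_0\,e^{-\gamma|i|_\infty/2}.$$
Consequently,
$$M_0\le\sum_i|v(i)|_\infty\le\big(\|v\|_\infty HM_0\big)^{1/2}\sum_ie^{-\gamma|i|_\infty/4}\le\big(\|v\|_\infty HM_0\big)^{1/2}(9m/\gamma)^m.$$
Thus $M_0\le H(9m/\gamma)^{2m}\|v\|_\infty$. Dividing $v$ by its norm gives (6). □

The next lemma bounds the information that can leave a cube, whatever the downsampling.

**Lemma 12.** *Let $Q$ be a cube of positions of $y^{(l)}$ with side at most $2S$. There is a map $Y$ on $\Omega$, depending on $x$ only through $y^{(l)}(x)|_Q$ and taking at most $\exp(AL\Lambda S^{m-1})$ values, with the following property. If $Y(x)=Y(x')$ and $y^{(l)}(x)=y^{(l)}(x')$ outside $Q$, then $|F(x)-F(x')|\le\eta$.*

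*Proof.* Call a position of $h^{(l)}$ *inner* if it comes from $Q$. For $r\ge l$, call a position of $h^{(r+1)}$ inner if all $(K+1)^m$ positions that it reads are inner. All other positions are *outer*.

In each layer, the inner positions form a box, possibly empty, with sides at most $2S$. Their values are functions of $y^{(l)}|_Q$. An inner position that is read by an outer one lies within distance $K$ of the complement of this box. There are at most $2mK(2S)^{m-1}$ such *rim* positions per layer.

Let $Y$ record all values at rim positions, together with the contribution of the inner positions to (3). Each number is rounded down to a multiple of $\eta'=\eta/(2\kappa)$. As $x$ ranges over $\Omega$, each of these numbers varies in an interval of length at most $2\kappa$. Together with (5), this bounds the number of values of $Y$.

For $x,x'$ as in the statement, induction shows that the outer and rim values in layer $r$ differ by at most $\omega^{r-l}\eta'$. The outputs therefore differ by at most $\kappa\eta'+\eta'\le\eta$. □

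We now distinguish two types of convex sets $E\subset\Omega$.

*Type I.* There is $v\in\mathbb R^d$ with $\|v\|_\infty=1$ such that
$$|F(x+tv)-F(x)|\le\eta\quad\text{whenever }|t|\le1\text{ and }x,\,x+tv\in E. \tag{7}$$

*Type II.* There are a set $J\subset[d]$, an integer $1\le p\le10^{-4}|J|$, a map $Y$ on $\Omega$ with at most $2^p$ values, and a vector $v$ with $\|v\|_\infty\le1$ and $|v_\alpha|\ge1/4$ for $\alpha\in J$, such that
$$|F(x+tv)-F(x'+tv)|\le\eta \tag{8}$$
whenever $x=x'$ outside $J$, $Y(x)=Y(x')$, and $x,x',x+tv,x'+tv\in E$.

**Lemma 13.** *If (4) holds, then $\Omega$ can be partitioned into at most $dL+1$ convex sets. All are of type I, except possibly one, which is of type II.*

*Proof.* **Step 1: Scales.** Set
$$S=\lceil A_1L\Lambda\rceil,\qquad \gamma=\frac1{3mS},\qquad T=\lceil A_2S\Lambda\rceil.$$
Choose the constant $A_1$ so that $S\ge LK$ and the bound in Lemma 12 is at most $2^p$, where $p=\lfloor10^{-4}S^m/2\rfloor\ge1$. For small $a$, (4) gives $S\le N$. By (5), we can then choose the constant $A_2\ge1$ so that
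$$(40m/\gamma)^{2CLK+2m}e^{-\gamma T/2}\le\eta/\kappa. \tag{9}$$
Since $LT\le AL^4\ln^2(RN)$, decreasing $a$ ensures that $N\ge4LT+3S$. The nested cubes
$$\Gamma_l=[2lT+1:N-2lT]^m,\qquad 0\le l\le L,$$
then have side at least $3S$.

Identify each filter with its matrix polynomial, and put $P_l=W^{(l)}\cdots W^{(1)}$. As long as $D_l$ keeps all of $\Gamma_l$, number the positions of $h^{(l)}$ so that those in $\Gamma_l$ keep their labels. This only translates the array. Let $l_*$ be the first $l$ for which $P_l$ is $\gamma$-singular or $D_l$ deletes a position of $\Gamma_l$. If there is none, put $l_*=L+1$.

**Step 2: Linearization.** Let $\lambda^{(l)}(x)$ be the affine function of $x$ obtained from $y^{(l)}(x)$ by replacing every $\sigma$ with the identity. For $l\le l_*$, define the convex set
$$\Omega_l=\{x\in\Omega:\ \lambda^{(r)}(x)>0\text{ at all units of }\Gamma_r\text{ for }1\le r<l\}.$$
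Let $l\le\min\{l_*,L\}$, and let $v$ be an input array supported within distance $T$ of $\Gamma_l$. We claim the following.

(a) For every $x$, the array $y^{(l)}(x+v)-y^{(l)}(x)$ is supported in $\operatorname{supp}v+[0:lK]^m$.

(b) If $x\in\Omega_l$, then $y^{(l)}(x)=\lambda^{(l)}(x)$ at every position $i$ with $i-[0:K]^m\subset\Gamma_{l-1}$.

(c) If $x,x+v\in\Omega_l$, then $y^{(l)}(x+v)-y^{(l)}(x)=P_l*v$.

Indeed, $\operatorname{supp}v+[-K:lK]^m\subset\Gamma_{l-1}$, and the first $l-1$ downsamplings neither delete nor relabel positions in this cube. Induction over the layers gives (a), and it also gives $\lambda^{(l)}(x+v)-\lambda^{(l)}(x)=P_l*v$. Statement (b) follows by induction from $\Gamma_r-[0:K]^m\subset\Gamma_{r-1}$. Together these imply (c).

**Step 3: Hidden directions.** Suppose that $l\le\min\{l_*,L\}$ and that $P_l$ is not $\gamma$-singular. Fix a unit $(i,j)$ with $i\in\Gamma_l$. Translate the array of Lemma 11 to $i$, and set it to zero at distance greater than $T$ from $i$. Call the result $v$. By (6) and (9), $\|v\|_\infty=1$, and every entry of $P_l*v$ other than $(i,j)$ has modulus at most $\omega^l\eta/\kappa$.

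Let $x,x+tv\in\Omega_l$ with $|t|\le1$. Suppose that $D_l$ deletes position $i$, or that $\lambda^{(l)}\le0$ at the unit $(i,j)$ for both inputs. By (b) and (c), the two arrays $h^{(l)}$ differ by at most $\omega^l\eta/\kappa$. By (5), the outputs differ by at most $\eta$.

**Step 4: The partition.** List the units of $\Gamma_l$ in layer $l$, for $1\le l<l_*$, layer by layer. Let $\lambda_1,\dots,\lambda_n$ be the corresponding affine functions, where $n\le dL$. Define
$$E^{k}=\{x\in\Omega:\lambda_1(x),\dots,\lambda_{k-1}(x)>0\ge\lambda_k(x)\},\qquad E^*=\Omega_{l_*}.$$
These convex sets partition $\Omega$, and each $E^k$ is of type I by Step 3. For $E^*$ there are three cases.

*Case 1: $l_*=L+1$.* If $\operatorname{supp}v+[0:LK]^m\subset\Gamma_L$ and $x,x+tv\in E^*$, then (b) and (c) give $F(x+tv)-F(x)=t\langle c,P_L*v\rangle$. The space of such $v$ has dimension at least two, so this functional vanishes at some $v$ of norm one. Thus $E^*$ is of type I.

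*Case 2: $l_*\le L$ and $P_{l_*}$ is not $\gamma$-singular.* Then a position of $\Gamma_{l_*}$ is deleted, and $E^*$ is of type I by Step 3.

*Case 3: $l_*\le L$ and $P_{l_*}$ is $\gamma$-singular.* Choose $z$ as in the definition and $\xi\ne0$ with $P_{l_*}(z)\xi=0$. The wave $u(i)=z^{-i}\xi$ satisfies $P_{l_*}*u=0$. Choose a cube $Q_0$ of side $S$ such that
$$Q=Q_0+[0:l_*K]^m\ \subset\ Q^+=Q_0+[-l_*K:l_*K]^m\ \subset\ \Gamma_L.$$
On $Q^+$, the modulus $|z^{-i}|$ varies by a factor of at most $e^{3mS\gamma}=e$. Scale $\xi$ so that $\max_{Q^+}|u|_\infty=1$. In one channel, $u$ then has modulus at least $1/e$ throughout $Q^+$. Either its real part or its imaginary part has modulus at least $1/(e\sqrt2)>1/4$ on at least half of $Q_0$ in that channel.

Let $J$ be this set of input coordinates, so that $|J|\ge S^m/2$. Let $v$ be the chosen real or imaginary part of $u$, in all channels, restricted to $Q^+$. Then $P_{l_*}*v=0$ on $Q$.

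Take $Y$ from Lemma 12 for layer $l_*$ and the cube $Q$, and let $x,x',t$ be as in (8). By (c),
$$Y(x+tv)=Y(x)=Y(x')=Y(x'+tv).$$
The inputs $x+tv$ and $x'+tv$ differ only on $Q_0$. By (a), their arrays $y^{(l_*)}$ agree outside $Q$. Lemma 12 gives (8), so $E^*$ is of type II. □

The last two lemmas serve the upper bounds. By positive homogeneity, a layer with weights at most $2^b$ in modulus can be replaced by a layer with weights at most $1$, followed by $b$ doubling layers. We use this for both FNNs and MDCNNs. Since $\Omega$ is compact, a large bias can also force any chosen unit to be zero. We call this *masking*.

**Lemma 14.** *Let $\Phi:\mathbb R\to[0,\infty)$ be computed by a ReLU FNN of depth $n$ and width $q$, with weights in $[-2,2]$. Suppose that a hidden layer has $C$ data channels and one spare channel. Then $O_q(n)$ further layers, with $C+1$ channels and filter entries in $[-2,2]$, replace every entry $u$ of a chosen data channel by $\Phi(u)$. The other data channels and the size of the array are unchanged.*

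*Proof.* All filters act along the first axis. Append $2q^2$ zeros along this axis, by applying identity filters without cropping it, and remove them at the end.

First we show how to apply any filter supported in $[-q^2:q^2]$ to the spare channel, followed by a bias and $\sigma$. After a shift, factor its polynomial into real factors of degree at most two. Normalize the largest coefficient of each factor to modulus one. If the original coefficients lie in $[-2,2]$, the remaining scalar is $O_q(1)$, because products of boundedly many normalized factors are bounded away from zero by compactness.

Apply these factors in successive layers without cropping the first axis. Choose the intermediate biases to keep the spare channel positive, and cancel their effect in the last bias. Carry the data channels by monomial filters whose total shift matches that of the long filter, and then crop. This takes $O_q(1)$ layers.

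Now fix a residue class modulo $2q^2$ of the first coordinate. Copy the chosen data entries in this class to the spare channel, mask the rest of that channel, and mask the originals. For each copied entry, store the successive layers of the FNN in the spare channel, alternately at the offsets
$$\{0,1,\dots,q-1\}\qquad\text{and}\qquad\{0,q,\dots,(q-1)q\}.$$
The $q^2$ differences between an offset of one set and an offset of the other are distinct. Hence a single filter of the above kind realizes any $q\times q$ weight matrix. The spacing $2q^2$ prevents different copies from interacting, and all unused units are masked.

Place $\Phi(u)$ at offset zero, and add the spare channel to the chosen data channel. Repeat for each of the $2q^2$ residue classes. □

**Lemma 15.** *There are ReLU FNNs of absolutely bounded width, with weights in $[-2,2]$, for the following tasks.*

*(i) Given $n,n'\ge1$ and $\delta=2^{-n'}$, compute $\lfloor2^nu\rfloor$ for all $u\in[0,1)$ outside a set of measure $n\delta$, with depth $O(nn')$.*

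*(ii) Given a Boolean circuit with $s$ gates, inputs and outputs included, map the integer whose binary digits are its inputs to the integer whose digits are its outputs, with depth polynomial in $s$.*

*Proof.* The function
$$\beta(r)=\sigma\big((r-\tfrac12)/\delta+1\big)-\sigma\big((r-\tfrac12)/\delta\big)$$
equals the first binary digit of $r\in[0,1)$ unless $r\in(\frac12-\delta,\frac12)$. Starting from $(u,0)$, iterate $(r,w)\mapsto(2r-\beta(r),\,2w+\beta(r))$ a total of $n$ times. The doubling map preserves Lebesgue measure, which proves (i). The extraction is exact whenever $u$ is a multiple of $\delta$.

For (ii), we may assume that all gates are NAND gates. Keep the gate values computed so far as the digits of one integer $w$. To read a digit, scale a copy of $w$ into $[0,1)$ and use the above extraction with $\delta=2^{-s}$. A gate with inputs $b_1,b_2$ has value $b=1-\sigma(b_1+b_2-1)$, which is appended by $w\mapsto2w+b$. Finally, read the output digits and assemble them in the same way. □

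### 3.2. Proofs of Main Theorems

*Proof of Theorem 5.* (i) Each of the maps
$$\tau(u)=2\sigma(u)-4\sigma(u-\tfrac12),\qquad \psi(u)=\sigma(2u-\tfrac12)-\sigma(2u-\tfrac32)$$
sends $[0,1]$ to itself. Each can be applied to one data channel in two layers, using the spare channel, scalar biases, and cropping. The iterates of $\tau$ are $\tau^k(u)=\operatorname{dist}(2^ku,2\mathbb Z)$.

The first layer forms $u_\alpha=(x_\alpha+1+\frac1{2M})/4$. For $2^k=4M$, the value
$$\tau^k(u_\alpha)=\operatorname{dist}(Mx_\alpha+\tfrac12,2\mathbb Z)$$
is uniformly distributed on $[0,1]$. Almost surely, it is below $1/2$ exactly when $\lfloor Mx_\alpha\rfloor$ is odd. Hence $b_\alpha=1-\psi^{k'}(\tau^k(u_\alpha))\in[0,1]$ equals $\lfloor Mx_\alpha\rfloor\bmod2$, except with probability $2^{-k'}$. Compute these values for one channel after another.

Add the channels with weight $2^{-\lceil\log_2C\rceil}$. Then repeatedly apply the filter equal to $2^{-m}$ on $\{0,1\}^m$, with stride two. After $\lceil\log_2N\rceil$ steps, a single value $u=2^{-q}\sum_\alpha b_\alpha\in[0,1]$ remains, where $q=O(\ln N)$ is an integer.

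The output $F=1-2\tau^q(u)$ lies in $[-1,1]$ and equals $\chi$ except with probability at most $d2^{-k'}$. Take $k'=\lceil\log_2(2d/\varepsilon)\rceil$.

(ii) Let $E$ be a set in the partition of Lemma 13, with its vector $v$. Put $w=v/(2M)$ and $\rho=2/M$.

Suppose that $E$ is of type I. Let $E'$ be the union of the open cells of the grid $M^{-1}\mathbb Z^d$ that meet $E_\rho$. Both $E'$ and $E'+w$ lie in $E$. On each cell $\chi$ is constant, while $\chi(\cdot+w)$ has mean zero, because some coordinate is shifted by exactly half a cell. Thus $|\chi(x)-\chi(x+w)|$ has mean one on $E'$. By (7) and the triangle inequality,
$$\int_E|F-\chi|\,d\mu\ge\frac{1-\eta}{2}\,\mu(E_\rho). \tag{10}$$

Suppose that $E$ is of type II. Let $\bar F$ be $F$ truncated to $[-1,1]$, so that $|F-\chi|\ge1-\bar F\chi$. Since $E_\rho+tw\subset E$ for $t\in[0,1]$,
$$\int_E|F-\chi|\,d\mu\ge\mu(E_\rho)-\int_{E_\rho}\Big|\int_0^1(\bar F\chi)(x+tw)\,dt\Big|\,d\mu(x). \tag{11}$$
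Fix the coordinates outside $J$. For each value $y$ taken by $Y$ on this slice of $E_\rho$, choose a representative $x^y$ in the slice, and put
$$\phi_y(t)=\bar F(x^y+tw)\prod_{\alpha\notin J}s(x_\alpha+tw_\alpha),\qquad Z_y=\int_0^1\phi_y(t)\prod_{\alpha\in J}s(x_\alpha+tw_\alpha)\,dt.$$
By (8), the modulus in (11) is at most $\eta+\max_y|Z_y|$. We bound the moments of $Z_y$ when $(x_\alpha)_{\alpha\in J}$ is uniform on $[-1,1]^J$.

Let $t_1,\dots,t_{2p}$ be independent and uniform on $[0,1]$, with order statistics $t_{(k)}$, and let $U=\sum_{k=1}^p(t_{(2k)}-t_{(2k-1)})$. The function $t\mapsto s(x_\alpha+tw_\alpha)$ has at most one jump in $[0,1]$. It has one with probability $|v_\alpha|/2$, and the jump is then uniformly located. The product of its values at the $t_k$ is $-1$ exactly when an odd number of them precede the jump. Therefore
$$\mathbb E_{x_\alpha}\prod_{k=1}^{2p}s(x_\alpha+t_kw_\alpha)=1-|v_\alpha|U\in[0,e^{-U/4}],\qquad\alpha\in J.$$
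The variable $U$ is a sum of $p$ of the $2p+1$ uniform spacings, so it has the $\mathrm{Beta}(p,p+1)$ distribution. Expanding the power and using $|\phi_y|\le1$, we obtain
$$\mathbb EZ_y^{2p}\le\mathbb Ee^{-|J|U/4}\le\frac{(2p)!}{(p-1)!\,p!}\int_0^\infty u^{p-1}e^{-|J|u/4}\,du\le\Big(\frac{8p}{|J|}\Big)^p.$$
There are at most $2^p$ values of $y$, so
$$\mathbb E\max_y|Z_y|\le\Big(\sum_y\mathbb EZ_y^{2p}\Big)^{1/(2p)}\le4\sqrt{p/|J|}\le0.04.$$
Integrating over the slices in (11) gives
$$\int_E|F-\chi|\,d\mu\ge\mu(E_\rho)-\eta-0.04. \tag{12}$$

By Lemma 10, the sets $E_\rho$ have total measure at least $1-(dL+1)d\rho\ge0.996$. We sum (10) and (12) over the partition, using (12) at most once, and obtain
$$\|F-\chi\|_{L^1}\ge0.498(1-\eta)-\eta-0.04\ge0.4.\qquad\square$$

*Proof of Theorem 7.* (i) Multiplication on $[-2,2]^2$ can be approximated uniformly within $\delta\le1/2$ by a ReLU FNN of bounded width, bounded weights, and depth $O(\ln(1/\delta))$ [17, Proposition III.3]. Using this twice gives a network $\Phi\ge0$ of bounded width and depth $O(\ln(d/\varepsilon))$ that approximates $|u-1|^3$ within $\varepsilon/d$ on $[0,2]$. Add $1$ to the input, apply Lemma 14 to each data channel, and sum in (3).

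(ii) Put $\varepsilon=\|F-g\|_\Omega$ and apply Lemma 13.

Suppose first that the sets of type I have total measure at least $1/4$. Then one of them, $E$, has measure at least $d^{-2}$. For $\rho=d^{-3}/2$, Lemma 10 gives a point $x\in E_\rho$. For every real $u$,
$$|u+\rho|^3+|u-\rho|^3-2|u|^3\ge2\rho^3.$$
Apply this in a coordinate with $|v_\alpha|=1$, and use convexity in the others. Together with (7), this gives
$$2\rho^3\le g(x+\rho v)+g(x-\rho v)-2g(x)\le4\varepsilon+2\eta.$$
Since $d\ge1000$, it follows that $\varepsilon\ge d^{-10}$.

Otherwise there is a set $E$ of type II with $\mu(E)>3/4$. For $\rho=1/(4d)$, the convex set $E_\rho$ has measure greater than $1/2$. It therefore meets $-E_\rho$ and contains $0$. Hence $[-\rho,\rho]^d\subset E$.

Write $J=\{\alpha_1,\dots,\alpha_n\}$, and put $h=\rho/(6d)$ and $t_k=4kh$. For $H\subset[n]$, let $x^H$ have coordinate $-t_kv_{\alpha_k}$ at $\alpha_k$ for $k\in H$, and zero elsewhere. Then $x^H+tv\in E$ for $0\le t\le(4n+2)h$. Since $2^n>2^p$, two different sets $H,H'$ satisfy $Y(x^H)=Y(x^{H'})$. Say $k\in H\setminus H'$.

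Take the fourth central difference, with step $h$ at $t_k$, of
$$t\longmapsto g(x^H+tv)-g(x^{H'}+tv).$$
Every summand is a cubic polynomial on $[t_k-2h,t_k+2h]$, except $|v_{\alpha_k}|^3|t-t_k|^3$. The difference thus equals $8|v_{\alpha_k}|^3h^3\ge h^3/8$. By (8), it is at most $16(2\varepsilon+\eta)$. Since $h=1/(24d^2)$ and $d\ge1000$, we again obtain $\varepsilon\ge d^{-10}$. □

*Proof of Theorem 8.* Put $\omega=RC'(K+1)^m$. We first bound the biases of $G$, proceeding layer by layer. If the preactivation of a unit has no zero on $\Omega$, move its bias until it first has one. This changes the unit by a constant on $\Omega$, which we absorb into the next biases or into $c_0$. Afterwards every unit vanishes somewhere on $\Omega$, and all unit values and biases have modulus at most $2\omega^L$.

Let $n=\lceil AL\ln(C'RN/\varepsilon)\rceil$. Round the following quantities down to multiples of $2^{-n}$: the inputs, the parameters other than $c_0$, every unit value, and the contribution of each position to (3). Errors grow by a factor $O(\omega)$ per layer, and the last layer has at most $(N+LK)^m$ positions. For large $A$, the output therefore changes by at most $\varepsilon/2$, and all rounded numbers have modulus less than $2^n$.

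Encode a vector of at most $C'$ rounded numbers as a nonnegative integer with $b=C'(2n+1)$ binary digits, called its *word*. Arrange that the zero vector has word $0$, so that the encoding respects zero padding.

The new network first forms $(x+1)/2$. It then applies Lemmas 14 and 15(i) to each input channel, with $n+1$ digits and $\delta=2^{-10n}$. Outside a set of measure $d(n+1)\delta$, this determines all the rounded inputs. A linear combination of the channels concatenates their digits. Lemmas 14 and 15(ii) convert the result into the word of each input position.

Suppose that one channel holds the words of the rounded layer $l-1$. Convolve it with the filter whose $(K+1)^m$ entries are $1,2^b,2^{2b},\dots$. Use the bias to add $2^{b(K+1)^m}$ times the word of the rounded vector $B^{(l)}(i)$, and apply $D_l$. Each position now holds the digits of everything needed to compute its word in layer $l$.

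This computation is the same at all positions. It consists of fixed-point additions, multiplications, and comparisons, so it has a Boolean circuit of size polynomial in $C'$ and $n$. Lemmas 14 and 15(ii) carry it out.

After layer $L$, append the word of $c(i)$ by means of the bias. In the same way, compute the integer $2^n(r_i+2^n)$, where $r_i$ is the rounded contribution of position $i$. Truncate the result to $[0,2^{2n+1}]$. Output coefficients $2^{-n}$ and a suitable constant then give $F=c_0+\sum_ir_i$.

Outside the exceptional set, $|F-G|\le\varepsilon/2$. For large $A$, the truncation gives $|F-G|\le2^{2n+1}$ everywhere, and we have $d,1/\varepsilon\le2^n$. Hence
$$\|F-G\|_{L^2}\le\frac\varepsilon2+2^{2n+1}\sqrt{d(n+1)\delta}\le\varepsilon.$$
The network has $C+1$ channels. After large filter entries are replaced by doubling layers, its depth is polynomial in $C'$, $L$, and $n$, as required. □

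## 4. Conclusion and Future Work

For ReLU convolutional networks with downsampling, one channel beyond those of the input is necessary and sufficient to retain the approximation power, in the mean, of all networks with polylogarithmic depth and channel number. Scalar signals need two channels, and color images need four.

The threshold is exact, but we do not claim that the exponents are. In particular, we do not know whether the exponent $1/4$ in Remark 6 is optimal, or whether the dependence on $R$ in (4) can be removed. Theorem 8 controls the mean square error and uses the position-dependent biases allowed in [4]. It remains open whether $C+1$ channels also suffice for simulation in the uniform norm, or with one scalar bias per channel.
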